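\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[round]{natbib}

\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ucb}{\mathrm{UCB}}
\newcommand{\lcb}{\mathrm{LCB}}
\newcommand{\boff}{\beta_{\mathrm{off}}}
\newcommand{\Loff}{L_{\mathrm{off}}}
\newcommand{\muoff}{\mu_{\mathrm{off}}}
\newcommand{\Doff}{\Delta_{\mathrm{off}}}
\newcommand{\Roff}{R_n^{\mathrm{off}}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
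\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Regret Analysis for Offline-to-Online Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret guarantees for LinOtO, the
offline-to-online linear bandit algorithm of Chandak, Kitamura and Tan. Applying
$(g-y)^2\ge0$ to the terms of the exploration budget shows that the budget stays
above an increasing linear function of time. The algorithm is therefore purely
optimistic after an explicit round, and the regret bound follows in a sharper
form. One qualification is necessary. The original proof treats confidence bounds
as lying in $[0,1]$, which the printed algorithm does not enforce. With this
clipping we prove the whole theorem under its original assumptions. Without it, we
show that the stated bound can fail, and we prove it with an explicit correction
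that is negligible under mild offline coverage.
\end{abstract}

\section{Introduction}

We revisit the analysis of \emph{offline-to-online learning} in stochastic linear
bandits. A learner receives logged data and then plays for $n$ rounds. It must
compete with the best action without falling far behind the policy that produced
the logs. The algorithm LinOtO of \citet{ckt} does this with an \emph{exploration
budget}. It maximizes an upper confidence bound (UCB) when the budget is positive
and a lower confidence bound (LCB) otherwise. Their main result, Theorem~1, says
that the regret is that of warm-started LinUCB plus a term that depends only
logarithmically on $n$.

The difficulty is to control the pessimistic rounds. The original proof examines
the last such round and derives an inequality between the numbers of pessimistic
and optimistic rounds before it. It then applies Cauchy--Schwarz over the
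optimistic rounds and eliminates their number by maximizing a quadratic. It also
imports a suboptimality bound for LCB and a regret bound for LinUCB, and it returns
to the counting argument to treat well-covered data.

We instead bound each term of the budget $B(t)$ separately, in such a way that both
kinds of round earn the same credit. Summing gives
\[
  B(t)\ \ge\ \frac{\alpha S}{2}\,(t-T)\qquad\text{for every } t\le n,
\]
where $\alpha S$ is the slack of the algorithm and $T$ is explicit. So no round
after $T$ is pessimistic, and there are no counts to compare or eliminate. The
well-covered case takes one line and does not involve the budget. The confidence
sets come from one supermartingale, with no covering argument or union bound. No
result from the bandit literature is used without proof.

Theorem~\ref{thm:main} gives the regret bound with explicit constants, and
Corollary~\ref{cor:source} puts it in the form stated by \citet{ckt}.
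Theorem~\ref{thm:off} recovers their guarantee against the offline reference. We
treat \emph{clipped} and \emph{unclipped} confidence sets together. The original
proof implicitly uses the former, while the printed algorithm uses the latter.
Section~\ref{sec:example} shows that for unclipped sets the original bound cannot
hold without a correction.

\section{Related Work}

Three lines of work bear on our argument.

\textbf{Offline-to-online bandits.}
\citet{sentenac} introduced budget-based switching between UCB and LCB for
multi-armed bandits. The linear model, the algorithm and the target bounds
considered here are due to \citet{ckt}. \citet{gw} later obtained better rates
under partial coverage by phased elimination, which does not use a budget. The
quantity $\norm{a_*}_{V_0^{-1}}$ below is the usual price of pessimism in offline
learning \citep{li}.

\textbf{Conservative exploration.}
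The budget goes back to \citet{wu}. The proof of \citet{ckt} adapts that of
\citet{kazerouni} for conservative linear bandits. \citet{yang} reduced such
analyses to maximizing a quadratic, and our use of $(g-y)^2\ge0$ can be seen as a
termwise form of that step. In conservative dueling bandits, \citet{deb} bound the
\emph{time} of every fallback round, as we do. Their bound scales with the inverse
square of the slack. Its analogue here would be $d^2/(\alpha S)^2$, whereas the
theorem requires the gap-dependent rate $d^2/(\alpha S(\Doff+\alpha S))$.

\textbf{Confidence sets and potentials.}
Appendix~\ref{app:conf} uses the method of mixtures \citep{pena,abbasi} with a flat
mixing measure. Such mixtures need not be integrable, as studied by \citet{wang}.
We restore integrability by a square root, and we bound the initial value by the
Gaussian linearization used in \citet{hsu}. Lemma~\ref{lem:widths} is the
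elliptical potential lemma \citep{abbasi} combined with the determinant bound of
\citet{valko}. Its proof is theirs and is included for completeness.

\section{Problem Setting}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$ and
$\norm{x}_V^2=x^\top Vx$. The positive semidefinite order is $\preceq$. The symbol
$\tilde O$ suppresses only absolute constants and logarithmic factors.

\subsection{Linear Bandits with Offline Data}

The action set $\cA\subset\R^d$ is finite. The offline data contain a
deterministic number $m_a\ge0$ of rewards $X_i^{(a)}$ for each action $a$, and
$m=\sum_a m_a$. In round $t\in[n]$ the learner plays $A_t\in\cA$ and receives
$X_t$. Let $\cF_t$ be generated by the offline data and by
$A_1,X_1,\dots,X_{t-1},A_t$. The assumptions are those of \citet{ckt}, except that
we need no bound on $\norm{\theta_*}_2$.

\begin{assumption}[Linear rewards]
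For some $\theta_*\in\R^d$ and $\mu_a=\ip{\theta_*,a}$, we have
$X_i^{(a)}=\mu_a+\eta_i^{(a)}$ and $X_t=\mu_{A_t}+\eta_t$.
\end{assumption}

\begin{assumption}[Subgaussian noise]\label{as:noise}
The $\eta_i^{(a)}$ are independent. For all $u\in\R$,
$\E\exp(u\eta_i^{(a)})\le e^{u^2/2}$ and $\E[\exp(u\eta_t)\mid\cF_t]\le e^{u^2/2}$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bounded}
Every $a\in\cA$ satisfies $\norm{a}_2\le L$ and $\mu_a\in[0,1]$.
\end{assumption}

\subsection{Performance Metrics}

Let $a_*$ be an optimal action, $\mu_*$ its mean, and $\muoff=\sum_a m_a\mu_a/m$.
The two regrets are
\[
  R_n=\sum_{t=1}^n(\mu_*-\mu_{A_t}),\qquad
  \Roff=\sum_{t=1}^n(\muoff-\mu_{A_t}).
\]

\subsection{Parameter Estimation}

For $t\ge0$, the design matrix and the least squares estimate are
\[
  V_t=\sum_a m_a aa^\top+\sum_{s\le t}A_sA_s^\top,\qquad
  \hat\theta_t=V_t^{-1}\Big(\sum_{a,i}X_i^{(a)}a+\sum_{s\le t}X_sA_s\Big).
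\]
As in \citet{ckt}, $V_0$ is assumed invertible. Its eigenvalues are
$0<\lambda_1\le\dots\le\lambda_d$. We set
\[
  \Gamma_t=\log\frac{\det V_t}{\det V_0},\qquad
  \ell=\log\Big(1+\frac{nL^2}{\lambda_1}\Big),\qquad
  \deff=\max\Big\{i\in[d]:(i-1)\lambda_i\le\frac{nL^2}{\ell}\Big\}.
\]

\section{Method}

This section recalls LinOtO. Fix $\delta\in(0,1)$. Let
$\boff=8d\log6+8\log(2/\delta)$, let $\beta_1=0$, and let
$\beta_t=2\log(2/\delta)+\Gamma_{t-1}$ for $t\ge2$. Put
$\sqrt{\rho_t}=\sqrt{\boff}+\sqrt{\beta_t}$, so that
$1<\boff=\rho_1\le\rho_2\le\cdots$. The confidence sets are
\[
  \cC_t=\big\{\theta\in\Theta:
  \norm{\theta-\hat\theta_{t-1}}_{V_{t-1}}\le\sqrt{\rho_t}\big\}.
\]
We allow two choices of $\Theta$, both of which contain $\theta_*$.
\begin{itemize}
\item \emph{Unclipped:} $\Theta=\R^d$. This is the definition printed in
\citet{ckt}.
\item \emph{Clipped:}
$\Theta=\{\theta:\ip{\theta,a}\in[0,1]\text{ for all }a\in\cA\}$. The proof of
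their Theorem~1 truncates confidence widths by appealing to the range of the mean
rewards. That step is valid for this choice, but not for $\Theta=\R^d$.
\end{itemize}
All statements below cover both choices unless they name one.

\begin{proposition}\label{prop:conf}
The event $\cE=\{\theta_*\in\cC_t\text{ for all }t\in[n]\}$ has probability at
least $1-\delta$.
\end{proposition}

Appendix~\ref{app:conf} contains the proof.

\subsection{Algorithm}

Define
\[
  \ucb_t(a)=\sup_{\theta\in\cC_t}\ip{\theta,a},\qquad
  \lcb_t(a)=\max_{s\le t}\,\inf_{\theta\in\cC_s}\ip{\theta,a}.
\]
Let $U_t$ and $L_t$ maximize $\ucb_t$ and $\lcb_t$ over $\cA$, with ties broken by
a fixed rule. Write $\Loff=L_1$ and $\Doff=\mu_*-\mu_{\Loff}$. Given $\alpha>0$,
set $S=\sqrt{d\boff/m}$ and $r_b=\lcb_1(\Loff)-\alpha S$. The budget in round $t$
is the following sum of $t$ terms:
\begin{equation}\label{eq:budget}
  B(t)=\sum_{s<t}\big(\lcb_t(A_s)-r_b\big)+\big(\lcb_t(U_t)-r_b\big).
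\end{equation}
If $B(t)>0$, LinOtO plays $U_t$ and we call the round \emph{optimistic}. Otherwise
it plays $L_t$ and the round is \emph{pessimistic}. Once a confidence set is empty,
which cannot happen on $\cE$, any fixed action may be played.

\section{Regret Analysis of LinOtO}

We work on $\cE$ throughout this section, and the arguments are deterministic. We
use two properties of the confidence bounds. First, $\lcb_t(a)$ is nondecreasing in
$t$. Second, $\cC_t$ contains $\theta_*$ and has diameter at most $2\sqrt{\rho_t}$
in the norm $\norm{\cdot}_{V_{t-1}}$, so
\begin{equation}\label{eq:sandwich}
  \lcb_t(a)\le\mu_a\le\ucb_t(a)\le\lcb_t(a)+2\sqrt{\rho_t}\,\norm{a}_{V_{t-1}^{-1}}.
\end{equation}
In particular, since $\mu_*\le\ucb_t(a_*)\le\ucb_t(U_t)$,
\begin{equation}\label{eq:optimism}
  \mu_*-\lcb_t(U_t)\le2\sqrt{\rho_n}\,\norm{U_t}_{V_{t-1}^{-1}}.
\end{equation}

\subsection{Regret relative to $\mu_*$}

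Denote the distances from $\mu_*$ to the best and the worst initial lower bound by
\[
  D=\mu_*-\max_a\lcb_1(a),\qquad H=\mu_*-\min_a\lcb_1(a).
\]
Both are nonnegative by \eqref{eq:sandwich}. For each kind of round, one number
controls both its regret and its term in the budget.

\paragraph{Pessimistic rounds.}
If round $s$ is pessimistic, then for $s\le t\le n$,
\begin{equation}\label{eq:pess}
  \mu_{A_s}\ge\lcb_t(A_s)\ge\lcb_s(L_s)\ge\lcb_1(\Loff)=\mu_*-D=r_b+\alpha S.
\end{equation}

\paragraph{Optimistic rounds.}
For $s\in[n]$, let $x_s=\norm{A_s}_{V_{s-1}^{-1}}$ and
$w_s=3\sqrt{\rho_n}\,(1\wedge x_s)$. If round $s$ is optimistic, then
\begin{equation}\label{eq:opt}
  \mu_{A_s}\ge\mu_*-w_s,\qquad\text{and}\qquad
  \lcb_t(A_s)\ge\mu_*-w_s\quad\text{for } s<t\le n.
\end{equation}
For $x_s\le1$ this follows from \eqref{eq:optimism} in round $s$. For $x_s>1$ we
have $w_s\ge1+2\sqrt{\rho_n}$ and $\mu_{A_s}\ge\mu_*-1$. Moreover
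$A_sA_s^\top\preceq V_{t-1}$ gives $\norm{A_s}_{V_{t-1}^{-1}}\le1$, so
$\lcb_t(A_s)\ge\mu_{A_s}-2\sqrt{\rho_n}$ by \eqref{eq:sandwich}.

\medskip
The usual determinant calculation, given in Appendix~\ref{app:widths}, bounds the
squares of the $w_s$.

\begin{lemma}\label{lem:widths}
$\sum_{s=1}^n w_s^2\le W\coloneqq36\,\rho_n\deff\,\ell$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let
\[
  T=\frac{W+H^2}{\alpha S\,(D+\alpha S)}.
\]
On $\cE$, and hence with probability at least $1-\delta$, every round $t\in[n]$
with $t>T$ is optimistic, and
\[
  R_n\le\min\Big\{\sqrt{nW}+DT,\ \ 2nL\sqrt{\rho_n/\lambda_1}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $g=\mu_*-r_b=D+\alpha S$. For every real $y$, expanding $(g-y)^2\ge0$ gives
\begin{equation}\label{eq:square}
  g-y\ \ge\ \frac g2-\frac{y^2}{2g}\ \ge\ \frac{\alpha S}{2}-\frac{y^2}{2g}.
\end{equation}
Consider the $t$ terms of \eqref{eq:budget}. A pessimistic round contributes at
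least $\alpha S$, by \eqref{eq:pess}. An optimistic round $s$ contributes at least
$g-w_s$, by \eqref{eq:opt}. The final term is at least $g-H$, by monotonicity.
Apply \eqref{eq:square} to the terms of the last two kinds and sum, using
Lemma~\ref{lem:widths}:
\[
  B(t)\ \ge\ \frac{\alpha S}{2}\,t-\frac{W+H^2}{2g}\ =\ \frac{\alpha S}{2}\,(t-T).
\]
Thus only rounds $t\le T$ can be pessimistic. By \eqref{eq:pess}, \eqref{eq:opt}
and Cauchy--Schwarz,
\[
  R_n\le\sum_{s=1}^n w_s+DT\le\sqrt{nW}+DT.
\]

For the other bound, $\mu_{A_t}\ge\lcb_t(A_t)\ge\lcb_t(U_t)$ in every round,
because $L_t$ maximizes $\lcb_t$. By \eqref{eq:optimism}, each round therefore
costs at most $2L\sqrt{\rho_n/\lambda_1}$.
\end{proof}

It remains to substitute the sizes of $D$, $H$ and $W$. Let
$\kappa=\max_a\norm{a}_{V_0^{-1}}$.

\begin{corollary}[Theorem~1 of \citealp{ckt}]\label{cor:source}
The following hold on $\cE$.
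\begin{enumerate}
\item[(a)] For clipped confidence sets,
\begin{equation}\label{eq:source}
  R_n=\tilde O\left(\sqrt{n\rho_n\deff\log\Big(1+\frac{nL^2}{\lambda_1}\Big)}
  +\frac{d^{2.5}\,\norm{a_*}_{V_0^{-1}}}{\alpha S\,(\Doff+\alpha S)}\right).
\end{equation}
\item[(b)] For unclipped sets, \eqref{eq:source} holds with $d^{2.5}$ replaced by
$d^{1.5}(\deff+\kappa^2)$. In particular, it holds as written whenever
$\kappa^2=\tilde O(d)$.
\item[(c)] For either choice, if $\lambda_1=\Omega(mL^2/d)$, then
$R_n=O\big(n\sqrt{\rho_n d/m}\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:sandwich} with $t=1$,
\[
  \Doff\le D\le\mu_*-\lcb_1(a_*)\le2\sqrt{\boff}\,\norm{a_*}_{V_0^{-1}},\qquad
  H\le1+2\sqrt{\boff}\,\kappa.
\]
For clipped sets $\lcb_1\ge0$, so $H\le1$. Next, $\boff=\tilde O(d)$, and
$\Gamma_n\le d\ell$ because $V_n\preceq(1+nL^2/\lambda_1)V_0$. Hence
$\rho_n=\tilde O(d)$ and $W=\tilde O(d\,\deff)$. Parts (a) and (b) now follow from
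$\sqrt{nW}=6\sqrt{n\rho_n\deff\ell}$ and
\[
  DT\le\frac{2\sqrt{\boff}\,\norm{a_*}_{V_0^{-1}}\,(W+H^2)}
            {\alpha S\,(\Doff+\alpha S)}.
\]
Part (c) is the second bound of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Comparison with the original statement]
The proof gives more than \citet{ckt} state. In (a), $d^{2.5}$ improves to
$d^{1.5}\deff$. Their version of (c) has an extra factor $\sqrt{\deff}$ and the
extra hypothesis $\Doff+\alpha S\gtrsim\sqrt{\rho_nd/m}$. Also, $D\le D+\alpha S$
gives $DT\le(W+H^2)/(\alpha S)$. For clipped sets this is
$\tilde O(d\,\deff/(\alpha S))$, however poorly $a_*$ is covered. It is the linear
analogue of the additive term of \citet{sentenac}.
\end{remark}

\begin{remark}[When clipping is needed]
The condition in (b) holds if every action appears in the offline data, since then
$\kappa\le1$. It also holds if $\lambda_1\ge L^2/d$. In general, it suffices to
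replace $\lcb_t$ by $\max\{0,\lcb_t\}$ throughout the unclipped algorithm. This
preserves monotonicity and \eqref{eq:sandwich} and gives $H\le1$, so (a) holds for
that variant too.
\end{remark}

\begin{remark}[Large $H$]\label{rem:H}
If we leave the final term $g-H$ of the budget as it is, the same sum gives
$B(t)\ge\alpha St/2-W/(2g)-H$. Therefore
\[
  R_n\le\sqrt{nW}+\frac{DW}{\alpha S\,(D+\alpha S)}+\frac{2DH}{\alpha S}.
\]
So for unclipped sets, \eqref{eq:source} always holds after adding
$2DH/(\alpha S)$.
\end{remark}

\subsection{Regret relative to $\muoff$}

The companion guarantee, Theorem~2 of \citet{ckt}, follows from the same
inequalities. The trace calculation in the proof is theirs.

\begin{theorem}\label{thm:off}
On $\cE$, we have $\Roff\le(\alpha+2)Sn=(\alpha+2)\,n\sqrt{d\rho_1/m}$.
\end{theorem}

\begin{proof}
If $\tau$ is the last optimistic round, then
$\sum_{s\le\tau}(\mu_{A_s}-r_b)\ge B(\tau)>0$. Every later round (every round, if
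none is optimistic) has $\mu_{A_s}\ge r_b$ by \eqref{eq:pess}. Hence
$\Roff\le n(\muoff-r_b)$. Since
$\sum_a m_a\norm{a}^2_{V_0^{-1}}=\tr(V_0^{-1}V_0)=d$, \eqref{eq:sandwich} and
Cauchy--Schwarz give
\[
  r_b+\alpha S=\max_a\lcb_1(a)
  \ge\sum_a\frac{m_a}{m}\Big(\mu_a-2\sqrt{\boff}\,\norm{a}_{V_0^{-1}}\Big)
  \ge\muoff-2S.\qedhere
\]
\end{proof}

\section{A Counterexample Without Clipping}\label{sec:example}

The upper bounds do not rely on this section. It explains why
Corollary~\ref{cor:source}(b) differs from the printed theorem. A barely covered
action can have the largest UCB together with an LCB so negative that the budget
stays below zero for the whole horizon. The algorithm then never explores.

\begin{proposition}\label{prop:example}
Fix $\alpha>0$ and $\delta\in(0,1)$. For every $n$ there is an instance with $d=3$,
$m=6$, $L=1$ and $\norm{\theta_*}_2\le2$, satisfying
Assumptions~1--\ref{as:bounded}, on which unclipped LinOtO has $R_n=n/2$, while the
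right side of \eqref{eq:source} is $\tilde O(\sqrt n)$.
\end{proposition}

\begin{proof}
Let $\varepsilon=1/((2+\alpha)n)$. Take the actions $e_1,e_2,\varepsilon e_3,e_3$
with offline counts $4,1,1,0$. Let $\theta_*=(\frac12,1,0)$ and let all noise be
zero. Write $b=\sqrt{\boff}>1$. Then $V_0=\diag(4,1,\varepsilon^2)$,
$S=b/\sqrt2$, and $\hat\theta_t=\theta_*$ for all $t$.

Suppose that only $e_1$ has been played before round $t\le n$. Then
\[
  \lcb_t(e_1)\ge\lcb_1(e_1)=\tfrac{1-b}{2},\quad \lcb_t(e_2)=1-b,\quad
  \lcb_t(\varepsilon e_3)=-b,\quad \lcb_t(e_3)=-b/\varepsilon.
\]
So $L_t=\Loff=e_1$ and $r_b=(1-b)/2-\alpha b/\sqrt2$. Also $U_t=e_3$, because
$\ucb_t(e_3)=\sqrt{\rho_t}/\varepsilon>2\sqrt{\rho_t}$, while every other UCB is at
most $1+\sqrt{\rho_t}$. As $\lcb_t(e_1)\le\frac12$,
\[
  B(t)\le\frac{t-1}{2}-\frac b\varepsilon-tr_b
  <b\,\big((1+\alpha)t-(2+\alpha)n\big)<0.
\]
Thus $A_t=e_1$. By induction $e_1$ is played in every round, and $R_n=n/2$.

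On the other hand, $a_*=e_2$, $\norm{a_*}_{V_0^{-1}}=1$ and $\Doff=\frac12$, so the
second term of \eqref{eq:source} does not depend on $n$. Since
$\lambda_1=\varepsilon^2$, both $\ell$ and $\rho_n$ are $O(\log n)$, and the first
term is $O(\sqrt n\log n)$.
\end{proof}

In this example $D$ and $\alpha S$ are constants and
$H=1+b/\varepsilon=\Theta(n)$. The correction $2DH/(\alpha S)$ of
Remark~\ref{rem:H} therefore has the same order as the actual regret.

\section{Conclusion}

A termwise bound on the budget shows that LinOtO follows the UCB rule after an
explicit round. This yields the main theorem of \citet{ckt} in full for clipped
confidence sets, with a sharper additive term and a weaker hypothesis in the
well-covered case. For unclipped sets, the same proof yields the theorem under mild
coverage and supplies the correction needed otherwise.

Like the original analysis, ours assumes a fixed offline design with invertible
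$V_0$ and no shift between offline and online rewards. We have not optimized the
constants or the choice of $\alpha$.

\appendix

\section{Confidence Sets Construction}\label{app:conf}

We use Ville's inequality: a nonnegative supermartingale $(N_t)_{t\ge0}$ satisfies
$\mathbb P(\sup_tN_t\ge c)\le\E N_0/c$ for all $c>0$.

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
Let $\xi_t=\sum_{a,i}\eta_i^{(a)}a+\sum_{s\le t}\eta_sA_s$, so that
$\hat\theta_t-\theta_*=V_t^{-1}\xi_t$. A Gaussian integral gives
\[
  M_t\coloneqq\sqrt{\frac{\det V_0}{(2\pi)^d}}\int_{\R^d}
  \exp\Big(\ip{x,\xi_t}-\tfrac12\norm{x}_{V_t}^2\Big)\,dx
  =\exp\Big(\tfrac12\norm{\xi_t}_{V_t^{-1}}^2-\tfrac12\Gamma_t\Big).
\]
From $t-1$ to $t$, the integrand is multiplied by
$\exp(\eta_t\ip{x,A_t}-\frac12\ip{x,A_t}^2)$. By Assumption~\ref{as:noise} and
Tonelli's theorem, $\E[M_t\mid\cF_t]\le M_{t-1}$. Jensen's inequality then gives
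$\E[\sqrt{M_t}\mid\cF_t]\le\sqrt{M_{t-1}}$.

To bound the initial value, let $Z\sim\mathcal N(0,\frac12V_0^{-1})$ be independent
of the data. Integrating $\exp\ip{Z,\xi_0}$ in both orders gives
\[
  \E\sqrt{M_0}=\E\exp\Big(\tfrac14\norm{\xi_0}_{V_0^{-1}}^2\Big)
  =\E\exp\ip{Z,\xi_0}\le\E\exp\Big(\tfrac12\norm{Z}_{V_0}^2\Big)=2^{d/2}.
\]
The inequality uses that the offline noise is independent and subgaussian, and the
last equality uses $2\norm{Z}_{V_0}^2\sim\chi^2_d$. So $(\sqrt{M_t})$ is a
nonnegative supermartingale for the filtration $(\cF_{t+1})$. By Ville's
inequality, with probability at least $1-\delta$ we have
$\sqrt{M_t}\le2^{d/2}/\delta$ for all $0\le t<n$. Taking logarithms,
\[
  \norm{\hat\theta_t-\theta_*}_{V_t}^2=\norm{\xi_t}_{V_t^{-1}}^2
  \le\Gamma_t+2d\log2+4\log(1/\delta)\le\beta_{t+1}+\boff\le\rho_{t+1}.
\]
This includes $t=0$, where $\Gamma_0=\beta_1=0$. Since $\theta_*\in\Theta$, the
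event $\cE$ holds.
\end{proof}

\section{Sum of Squared Widths}\label{app:widths}

\begin{proof}[Proof of Lemma~\ref{lem:widths}]
We have $\det V_s=(1+x_s^2)\det V_{s-1}$, and $1\wedge u\le2\log(1+u)$ for
$u\ge0$. Hence $\sum_sw_s^2\le18\rho_n\Gamma_n$, and it suffices to show
$\Gamma_n\le2\deff\ell$.

Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $V_0$ for
$\lambda_1,\dots,\lambda_d$. Put $q_i=\sum_{s\le n}\ip{v_i,A_s}^2$, so that
$\sum_iq_i\le nL^2$. The determinant of a positive definite matrix is at most the
product of its diagonal entries (Hadamard's inequality). In the basis $(v_i)$ this
gives
\[
  \Gamma_n\le\sum_{i=1}^d\log(1+q_i/\lambda_i).
\]
Each of the first $\deff$ terms is at most $\ell$. If $\deff<d$, the remaining
terms sum to at most $nL^2/\lambda_{\deff+1}$, which is less than $\deff\ell$ by
the maximality of $\deff$.
\end{proof}

\end{document}
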